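# Universality of classical-quantum encoders forms a strict hierarchy in the output dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal codes for classical-quantum channels can be built from classical codebooks that do not depend on the output system. We ask whether every encoder that is universal for classical channels is also universal for quantum outputs. The answer is negative, and no finite dimension is a sufficient test. For every input distribution $P$, every rate $0<R<H(P)$, and every $d$, we construct an encoder with two properties. It is reliable on every channel with Holevo information above $R$ whose output consists of a classical register and a $d$-dimensional quantum system. Its error probability tends to one on some such channel of dimension $d+1$. In the worst case over input alphabets and channels, the rate lost in passing from dimension $d$ to dimension $D$ lies between $\log(D/d)-4$ and $\log\lceil D/d\rceil$ nats. For parallel binary-input channels with uniform inputs, classical universality guarantees at most three times the accessible information. For some other channels, it guarantees almost the whole Holevo information although the accessible information is bounded.

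## I. Introduction

A sender often has to fix a codebook before the channel is known. For classical memoryless channels, Csiszár and Körner [1] showed that, given an input distribution and a rate, one code works for all channels whose mutual information exceeds the rate. Their codebook comes from the packing lemma. The papers [2], [3] obtained universal codes for classical-quantum (c-q) channels, and Hayashi and Cai [4] obtained them for superposition coding and for the multiple access channel (MAC). Recently, the paper [5] showed that not knowing the output basis can lower the error exponent of a c-q channel.

In [3], [4], the quantum part of the construction lies entirely in the decoder. The encoder comes from a classical packing lemma, and the paper [4] stresses that it does not depend on the output dimension. There are two possible explanations. The packing lemma may give more than classical universality, or classical universality may itself be enough. The second explanation is plausible, because good performance on a binary symmetric channel (BSC) carries over to all binary-input symmetric classical channels of at least the same capacity [6]. If it were correct, classical universality theorems for structured codes would extend to quantum outputs without further work. To our knowledge, this question has not been posed.

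This paper shows that the second explanation is false at every nontrivial rate. Moreover, each additional quantum dimension imposes a new requirement on the encoder, even for binary inputs and cosets of linear codes. We then study the rate that universality in dimension $d$ does guarantee, and determine the worst-case loss up to an additive constant. For example, a classically universal encoder of rate 4 nats can fail on a $D$-dimensional channel with Holevo information $\log D$, however large $D$ is.

Our encoder splits the sender into two virtual senders, as in rate splitting [7]. The second sender uses a repetition code, and the two messages are decoded by a variant of the separate decoding of [4]. The use of repetition is borrowed from work on non-additivity [8], [9]. The closest result of this kind is by Tikku, Berta, and Renes [10], who used repetition to reverse the single-letter comparison of a BSC and a pure-state channel in a wiretap problem.

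To obtain the hierarchy, we show that the least cutoff rate at a given Holevo information strictly decreases with the dimension. The proof uses the logarithmic singularity of the entropy, a tool developed in [11]. Alrabiah and Guruswami [12] used small perturbations of c-q channels to improve a different trade-off, which bounds the rate of binary codes. Dimension bounds for auxiliary quantum systems were studied in [13], [14], a perturbative non-attainment result is given in [15], and the paper [16] gives a strict dimension hierarchy for information curves on three letters. The papers [13]–[16] concern the optimization of information quantities, whereas our hierarchy concerns codes.

Section II states the results, and Section III gives examples. Section IV proves the lower bounds on the guaranteed rate. Section V prepares universal tests, and Section VI constructs our code. Section VII proves the hierarchy, and Section VIII proves the upper bounds on the guaranteed rate. Section IX concludes the paper.

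## II. Universality of encoders

### A. Formulation

Logarithms are natural, and $h$ is the binary entropy. Let $\mathcal X$ be a finite set with at least two elements, and let $P$ be a distribution on $\mathcal X$ with full support. A channel $W=\{W_x\}_{x\in\mathcal X}$ is a family of states on a finite-dimensional space. We write $W^{(n)}_{\boldsymbol x}:=W_{x_1}\otimes\cdots\otimes W_{x_n}$. The Holevo information is
$$I(P,W):=H\Big(\sum_xP(x)W_x\Big)-\sum_xP(x)H(W_x).$$
The accessible information $I_{\rm acc}(P,W)$ is the largest mutual information between the input and the outcome of a measurement on one output.

Let $\mathcal W_d$ be the set of channels that are block diagonal, $W_x=\bigoplus_yW_{x,y}$, with any finite number of blocks, each of dimension at most $d$. Thus $\mathcal W_1$ is the set of classical channels.

An *encoder of rate* $R>0$ is a sequence of maps $\phi_n:\{1,\dots,\mathsf M_n\}\to\mathcal X^n$ with $\frac1n\log\mathsf M_n\to R$. When $\mathcal X=\mathbb F_2^m$, it is *affine* if the messages form a vector space over $\mathbb F_2$ and each $\phi_n$ is an affine map. Let $\epsilon_n(W)$ be the average error probability under the best decoder for $W$. We use the following terms.

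- The encoder is *reliable* on $W$ if $\epsilon_n(W)$ goes to zero exponentially.
- It *fails* on $W$ if $1-\epsilon_n(W)$ goes to zero exponentially.
- It is *$d$-universal* for $P$ if it is reliable on every $W\in\mathcal W_d$ with $I(P,W)>R$.

The packing-lemma encoders of [3] are $d$-universal for all $d$. Failure cannot be repaired by expurgation, because every subcode of the same rate also fails.

We will use the following standard bounds. Suppose that a system $Y$ is in the state $\tau_M$, where $M$ is uniform on $\{1,\dots,\mathsf M\}$. The least error probability $\epsilon$ for guessing $M$ satisfies
$$\epsilon\le-\log(1-\epsilon)\le H(M|Y)\le\log\Big(\frac1{\mathsf M}\sum_{i,i'}\operatorname{Tr}\sqrt{\tau_i}\sqrt{\tau_{i'}}\Big).\tag{1}$$
Here the second term is the conditional min-entropy, and the last term is the optimized Petz conditional entropy of order $1/2$ [17].

### B. Strict hierarchy

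**Theorem 1.** For every $P$, every $0<R<H(P)$, and every $d\ge1$, there are a $d$-universal encoder of rate $R$ and a channel $W\in\mathcal W_{d+1}$ with $I(P,W)>R$ such that the encoder fails on $W$. When $P$ is uniform on $\mathbb F_2^m$, the encoder can be chosen to be affine.

All our counterexamples come from one criterion. For a symmetric distribution $\pi$ on $\mathcal X\times\mathcal X$ with both marginals $P$, define
$$Q_\pi(W):=\sum_{x,x'}\pi(x,x')\operatorname{Tr}\sqrt{W_x}\sqrt{W_{x'}}.$$

**Proposition 1.** Let $R>0$, let $W$ be a channel, and let $0\le\theta<Q_\pi(W)$. There is an encoder of rate $R$ that fails on $W$ and is reliable on every channel $V$ satisfying
$$I(P,V)>R,\qquad Q_\pi(V)\le\theta.\tag{2}$$
For each $\delta>0$ and each output space, one decoder works for all such $V$ with $I(P,V)>R+\delta$. If $\mathcal X=\mathbb F_2^m$ and $\pi(x,x')$ depends only on $x+x'$, the encoder can be chosen to be affine.

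Hence our encoders succeed with channel-independent decoders, as in [3], [4], while they fail even when the decoder knows the channel.

### C. Guaranteed rate

The *guaranteed rate* $C_d(P,W)$ is the supremum of $R_0\in[0,I(P,W)]$ such that every $d$-universal encoder of rate below $R_0$ is reliable on $W$. Theorem 1 shows that it can be less than $I(P,W)$. The next theorem gives the size of the gap.

**Theorem 2.** Let $D>d\ge1$. Every $P$ and every $W\in\mathcal W_D$ satisfy
$$C_d(P,W)\ge I(P,W)-\log\lceil D/d\rceil.\tag{3}$$
Conversely, let $P$ be uniform on $\mathbb F_2^D$, and let $W_x$ be the pure state $D^{-1/2}\sum_{i=1}^D(-1)^{x_i}|i\rangle$. Then $I(P,W)=\log D$ and
$$C_d(P,W)\le\log d+4=I(P,W)-\log(D/d)+4.\tag{4}$$

The states in (4) are the ones used to separate quantum from classical one-way communication in [18]. For classical universality, we have two further bounds.

**Theorem 3.** Let $P$ be uniform on $\mathbb F_2^m$, and let $W_x=W^1_{x_1}\otimes\cdots\otimes W^m_{x_m}$ for binary-input channels $W^1,\dots,W^m$. Then
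$$I_{\rm acc}(P,W)\le C_1(P,W)\le3\,I_{\rm acc}(P,W).$$
When all output states are pure, the factor 3 can be replaced by 2.

**Theorem 4.** Let $W^{\otimes t}$ denote the channel $x\mapsto W_x^{\otimes t}$. For every $P$, every $W$, and every integer $t\ge1$,
$$C_1(P,W)\ge\frac1t\,I_{\rm acc}(P,W^{\otimes t}).$$

The upper bounds in Theorems 2 and 3 follow from a statement about channels on $\mathbb F_2^m$. Let $e_1,\dots,e_m$ be the standard basis, and define
$$\mathcal E(W):=\sum_{i=1}^m2^{-m}\sum_x\Big(1-\operatorname{Tr}\sqrt{W_x}\sqrt{W_{x+e_i}}\Big).$$

**Proposition 2.** Let $P$ be uniform on $\mathbb F_2^m$. If $\mathcal E(W)+\log d<R<m\log2$, some affine $d$-universal encoder of rate $R$ fails on $W$. In particular, $C_d(P,W)\le\mathcal E(W)+\log d$.

## III. Examples

In this section, $P$ is uniform.

### A. Coherent states

We spread $\nu$ photons on average over $m$ modes, and send $x_i$ by the coherent state of amplitude $(-1)^{x_i}\sqrt{\nu/m}$. The two states of each mode span a qubit. We have $\mathcal E(W)=m(1-e^{-4\nu/m})$, and so
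$$C_1(P,W)\le4\nu,\qquad I(P,W)=m\,h\Big(\frac{1-e^{-2\nu/m}}2\Big).$$
As $\nu/m\to0$, the Holevo information is asymptotic to $\nu\log(m/\nu)$. Thus classical universality guarantees at most 4 nats per photon, although the Holevo information per photon is unbounded. With $m=1$, the ratio $I/C_1$ is unbounded for one input bit and one output qubit. With $m\to\infty$, a 1-universal encoder of any prescribed positive rate can fail on a channel with arbitrarily large Holevo information.

### B. Polynomial phase states

This example shows that Theorem 3 does not extend to all channels. Fix $k\ge2$ and a prime $p>k$. The input is a polynomial $g(z)=g_1z+\dots+g_kz^k$ over $\mathbb F_p$, and the output is
$$|\psi_g\rangle=p^{-1/2}\sum_{z\in\mathbb F_p}\omega^{g(z)}|z\rangle,$$
where $\omega$ is a primitive $p$-th root of unity. The average state is completely mixed, so $I(P,W)=\log p$.

The values $z_1+z_2$ and $z_1^2+z_2^2$ determine the unordered pair $\{z_1,z_2\}$. Hence $\mathbb E_g|\langle v|\psi_g\rangle|^4\le2/p^2$ for every unit vector $v$. After a rank-one outcome $v$, the posterior has density $p|\langle v|\psi_g\rangle|^2$ with respect to $P$. By Jensen's inequality, its relative entropy to $P$ is at most $\log2$. Every measurement can be refined to a rank-one measurement, so $I_{\rm acc}(P,W)\le\log2$.

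Weil's bound [19, Theorem 5.38] gives $|\langle\psi_g|\psi_{g'}\rangle|^2\le(k-1)^2/p$ for $g\ne g'$. By (1), $k+1$ copies identify $g$ with error probability $O(1/p)$. Fano's inequality and Theorem 4 now give
$$C_1(P,W)\ge\frac k{k+1}\log p-o(1)\qquad(p\to\infty).$$

### C. Dual codes

Our results also have a purely classical consequence, obtained through the duality of [20]. Fix $0<R\le0.19$, and choose $p<0.05$ with $h(p)=R$. Let $W_x$ be the pure state $\sqrt{1-p}\,|0\rangle+(-1)^x\sqrt p\,|1\rangle$. Since $\log(1/p)>3(1-p)$ and $-\log(1-p)\ge p$, we have $\mathcal E(W)=4p(1-p)<R$.

Proposition 2 gives a 1-universal affine encoder that fails on $W$. It is injective for large $n$, because it is reliable on the noiseless channel. Let $G$ be a generator matrix of the underlying linear code. By symmetry, this linear code is reliable on all binary-input symmetric classical channels of capacity above $R$.

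Let $N_p$ be a vector of $n$ independent Bernoulli$(p)$ bits. In the computational basis, the average output state of $W$ has one rank-one block for each value of $GN_p$, and the trace of the block is the probability of that value. Hence $H(GN_p)=I(M;Y)\le n(R-c)$ for some $c>0$ and all large $n$, by (1). The entropy $H(GN_p)$ is nondecreasing in $p\le1/2$. For $p'$ slightly below $p$, we therefore have
$$H(N_{p'}|GN_{p'})\ge n\big(h(p')-R+c\big)\ge nc/2.$$
So the dual code, of rate $\log2-R$, has equivocation linear in $n$ on a BSC whose capacity exceeds its rate.

## IV. Proofs of the lower bounds

### A. Proof of (3)

Split each block of $W$ into at most $k=\lceil D/d\rceil$ blocks of dimension at most $d$. Let $V\in\mathcal W_d$ be the result of the corresponding pinching, which is a uniform mixture of $k$ unitary conjugations. It does not decrease the entropy of the average state, and it increases each $H(W_x)$ by at most $\log k$. Hence $I(P,V)\ge I(P,W)-\log k$. A $d$-universal encoder of rate below this value is reliable on $V$. It is then reliable on $W$, because the receiver can apply the pinching. ∎

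### B. Proof of Theorem 4

We adapt the comparison argument of [6]. Define a classical channel $V$ as follows. With probability $1/t$, it outputs the result of an optimal measurement on $W_x^{\otimes t}$. Otherwise, it outputs an erasure symbol. Then $I(P,V)=\frac1tI_{\rm acc}(P,W^{\otimes t})$.

Fix any encoder with uniform message $M$. Let $Y_i$ and $Z_i$ be the outputs of $W$ and $V$ at position $i$, and let $Y_{i,1},\dots,Y_{i,t}$ be further outputs of $W$ for the same input letter. All these systems are in a product state given $M$. With $E_i:=Y_1\cdots Y_{i-1}Z_{i+1}\cdots Z_n$, we have
$$
\begin{aligned}
I(M;Z_i|E_i)&\stackrel{(a)}\le\frac1tI(M;Y_{i,1}\cdots Y_{i,t}|E_i)\\
&=\frac1tH(Y_{i,1}\cdots Y_{i,t}|E_i)-H(Y_i|M)\stackrel{(b)}\le I(M;Y_i|E_i).
\end{aligned}
$$
Step $(a)$ uses the independence of the erasure and data processing. Step $(b)$ uses strong subadditivity.

Thus replacing $Z_i$ by $Y_i$, for $i=1,\dots,n$ in turn, never decreases the information about $M$. Hence $H(M|Y^n)\le H(M|Z^n)$. If the encoder is 1-universal with rate below $I(P,V)$, Fano's inequality shows that $H(M|Z^n)$ is exponentially small. By (1), so is $\epsilon_n(W)$. ∎

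The case $t=1$ gives the lower bound in Theorem 3.

## V. Universal tests

We recall the states obtained from Schur duality in [3], [4]. Fix an output space $\mathcal H$. For each sequence $\boldsymbol u$ of length $n$ over a finite alphabet, there is a positive definite state $\rho_{\boldsymbol u}$ on $\mathcal H^{\otimes n}$ with the following properties.

1. Permuting $\boldsymbol u$ permutes the tensor factors of $\rho_{\boldsymbol u}$.
2. For every channel $V$ with output space $\mathcal H$, the state $V^{(n)}_{\boldsymbol u}$ commutes with $\rho_{\boldsymbol u}$, and $V^{(n)}_{\boldsymbol u}\le\mathrm{poly}(n)\rho_{\boldsymbol u}$.
3. For a sequence of pairs $(\boldsymbol u,\boldsymbol t)$, the state $\rho_{\boldsymbol u,\boldsymbol t}$ commutes with $\rho_{\boldsymbol u}$.

Here $\mathrm{poly}(n)$ denotes a polynomial that depends only on the alphabets and on $\dim\mathcal H$. For a threshold $\gamma$, define the projection
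$$\Pi_{\boldsymbol u,\boldsymbol t}:=\{\rho_{\boldsymbol u,\boldsymbol t}\ge e^{n\gamma}\rho_{\boldsymbol u}\}.\tag{5}$$
The next lemma is the i.i.d. form of the estimates in [3], [4].

**Lemma 1.** Let $U$ and $T$ be independent inputs of a channel $V_{u,t}$ with output $Y$, and put $\bar V_u:=\sum_tP_T(t)V_{u,t}$. Then
$$\operatorname{Tr}\bar V^{(n)}_{\boldsymbol u}\Pi_{\boldsymbol u,\boldsymbol t}\le\mathrm{poly}(n)e^{-n\gamma}.\tag{6}$$
If $\gamma<I(T;Y|U)$, the mean of $\operatorname{Tr}V^{(n)}_{\boldsymbol u,\boldsymbol t}(I-\Pi_{\boldsymbol u,\boldsymbol t})$ over i.i.d. inputs goes to zero exponentially.

*Proof.* Eq. (6) follows from (5) and the second property. For $0<s<1$, we have
$$
\begin{aligned}
\mathbb E\operatorname{Tr}V^{(n)}_{\boldsymbol u,\boldsymbol t}(I-\Pi_{\boldsymbol u,\boldsymbol t})
&\stackrel{(a)}\le e^{ns\gamma}\,\mathbb E\operatorname{Tr}V^{(n)}_{\boldsymbol u,\boldsymbol t}\rho_{\boldsymbol u,\boldsymbol t}^{-s}\rho_{\boldsymbol u}^s\\
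&\stackrel{(b)}\le\mathrm{poly}(n)e^{ns\gamma}\,\mathbb E\operatorname{Tr}\big(V^{(n)}_{\boldsymbol u,\boldsymbol t}\big)^{1-s}\rho_{\boldsymbol u}^s\\
&\stackrel{(c)}\le\mathrm{poly}(n)e^{ns\gamma}\Big[\sum_uP_U(u)\operatorname{Tr}\Big(\sum_tP_T(t)V_{u,t}^{1-s}\Big)^{\frac1{1-s}}\Big]^{n(1-s)}.
\end{aligned}
$$
Steps $(a)$ and $(b)$ use the third and second properties, respectively. In Step $(c)$, we average over $\boldsymbol t$, apply Hölder's inequality, and then apply Jensen's inequality to the average over $\boldsymbol u$. The expression in square brackets is $1-sI(T;Y|U)+o(s)$ as $s\to0$, so a small $s$ proves the claim. ∎

## VI. Code construction

This section proves Proposition 1.

### A. Virtual MAC

Fix an integer $L$. Let $A=(A^0,A^1)\in\mathcal X^L\times\mathcal X^L$ consist of $L$ independent pairs with distribution $\pi$. Let $B$ be an independent uniform bit. The transmitted word is $A^B$. A channel $V$ then defines the c-q MAC $V_{a,b}:=V^{(L)}_{a^b}$, whose output we denote by $Y$.

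Both $A^0$ and $A^1$ have distribution $P^L$. With $h_L(V):=H(B|AY)$, we obtain
$$I(A^B;Y)=L\,I(P,V),\qquad I(B;Y|A)=\log2-h_L(V).\tag{7}$$
Given $B=b$, the system $AY$ is in the state $\tau_b^{\otimes L}$, where
$$\tau_b:=\sum_{x_0,x_1}\pi(x_0,x_1)|x_0,x_1\rangle\langle x_0,x_1|\otimes V_{x_b}.$$
The function $s\mapsto\operatorname{Tr}\tau_0^s\tau_1^{1-s}$ is convex on $(0,1)$. It is symmetric about $1/2$ because $\pi$ is symmetric. Its minimum is therefore its value $Q_\pi(V)$ at $s=1/2$.

The lower bound of Nussbaum and Szkoła [21] states that the least error probability $\eta_L$ for discriminating $\tau_0^{\otimes L}$ from $\tau_1^{\otimes L}$ satisfies $\liminf_L\eta_L^{1/L}\ge\inf_{0<s<1}\operatorname{Tr}\tau_0^s\tau_1^{1-s}$. Together with (1), this gives, for every $V$,
$$h_L(V)\le Q_\pi(V)^L,\qquad\liminf_{L\to\infty}h_L(V)^{1/L}\ge Q_\pi(V).\tag{8}$$
Since $\theta<Q_\pi(W)$, we can fix $L$ with $\theta^L<h_L(W)$ and $LR>\log2$. We choose rates satisfying
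$$\log2-h_L(W)<R_B<\log2-\theta^L,\qquad R_A:=LR-R_B.\tag{9}$$
Both rates are positive.

### B. Encoder

Let $\mathsf M_A$ and $\mathsf M_B$ be the largest powers of two not exceeding $e^{nR_A}$ and $e^{nR_B}$. We take $n$ so large that both are at least 2. Draw independent sequences $\boldsymbol a_j$ $(j\le\mathsf M_A)$ and $\boldsymbol b_k$ $(k\le\mathsf M_B)$, consisting of $n$ i.i.d. copies of $A$ and $B$, respectively. The codeword $\boldsymbol x_{jk}\in(\mathcal X^L)^n$ is obtained by applying $(a,b)\mapsto a^b$ letter by letter. This ensemble has two properties.

- **(E1)** For $k\ne k'$, the sequences $\boldsymbol a_j,\boldsymbol b_k,\boldsymbol b_{k'}$ are independent and have the above i.i.d. distributions.
- **(E2)** For $j\ne j'$ and all $k,k'$, the codewords $\boldsymbol x_{jk}$ and $\boldsymbol x_{j'k'}$ are independent with distribution $P^{nL}$.

For the affine case, we regard $j$ and $k$ as binary vectors and change the ensemble. Let $j\mapsto\boldsymbol u_j\in(\mathcal X^L)^n$ and $k\mapsto\boldsymbol b_k$ be independent uniformly random affine maps. Independently, draw $n$ i.i.d. copies $\boldsymbol z=(z_1,\dots,z_n)$ of $A^0+A^1$, and put $\boldsymbol a_j:=(\boldsymbol u_j,\boldsymbol u_j+\boldsymbol z)$. The values of a random affine map are uniform and pairwise independent, so (E1) and (E2) hold. The codeword $\boldsymbol x_{jk}=\boldsymbol u_j+(b_{k,i}z_i)_{i=1}^n$ is an affine function of $(j,k)$.

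Next, we select one codebook for all channels. For each joint type, count the triples in (E1) of that type. Do the same for the pairs in (E2). The number $J$ of these counts is polynomial in $n$. By Markov's inequality, there is a realization in which every count is at most $2J$ times its mean. We fix this realization. It has the following property.

- **(E3)** Let $g$ be any nonnegative function of $(\boldsymbol a,\boldsymbol b,\boldsymbol b')$, or of $(\boldsymbol x,\boldsymbol x')$, that is invariant under simultaneous permutations of the $n$ positions. Its average over the triples in (E1), or over the pairs in (E2), is at most $2J$ times its i.i.d. mean.

In particular, (E3) covers functions of $(\boldsymbol a,\boldsymbol b)$ alone. For block lengths not divisible by $L$, we append fewer than $L$ fixed letters. The resulting encoder has rate $R$.

### C. Decoder

Choose $r>0$ with $R_B+r<\log2-\theta^L$. We use (5) twice. Let $\Pi^{(1)}_{jk}$ be the projection for constant $\boldsymbol u$, $\boldsymbol t=\boldsymbol x_{jk}$, and threshold $LR+2r$. Let $\Pi^{(2)}_{jk}$ be the projection for $\boldsymbol u=\boldsymbol a_j$, $\boldsymbol t=\boldsymbol b_k$, and threshold $R_B+r$.

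As in the separate decoding of [4], we decode $j$ without deciding on $k$. The sum $G_j:=\sum_k\Pi^{(1)}_{jk}$ can exceed $I$, so we replace it by $T_j:=G_j(G_j+e^{-nr}I)^{-1}$. We have $0\le T_j\le I$. Since inversion reverses the operator order and $G_j\ge\Pi^{(1)}_{jk}$, we also have, for every $k$,
$$I-T_j\le I-\Pi^{(1)}_{jk}+e^{-nr}I,\qquad T_j\le e^{nr}G_j.\tag{10}$$
Let $\{\Lambda_j\}_j$ be the square-root measurement of $\{T_j\}_j$, that is,
$$\Lambda_j:=\Big(\sum_{j'}T_{j'}\Big)^{-1/2}T_j\Big(\sum_{j'}T_{j'}\Big)^{-1/2}.$$
For each $j$, let $\{\Lambda_{k|j}\}_k$ be the square-root measurement of $\{\Pi^{(2)}_{jk}\}_k$. Our decoder consists of the operators $\Lambda_j^{1/2}\Lambda_{k|j}\Lambda_j^{1/2}$, whose sum is at most $I$. Apart from the codebook, it depends only on $r$ and on the output space.

### D. Error evaluation

Let $V$ satisfy (2), and take $r$ so small that $LR+2r<L\,I(P,V)$. One choice of $r$ covers all $V$ with $I(P,V)>R+\delta$. By (7) and (8), both thresholds satisfy the condition of Lemma 1.

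Write $V_{jk}$ for the output state of $\boldsymbol x_{jk}$, and $\langle\cdot\rangle$ for the average over $(j,k)$. We use the inequality [22, Lemma 2]
$$I-(S+T)^{-1/2}S(S+T)^{-1/2}\le2(I-S)+4T\qquad(0\le S\le I,\ T\ge0).\tag{11}$$
For some $c>0$, the error probability for $j$ satisfies
$$
\begin{aligned}
\epsilon_A&:=\big\langle\operatorname{Tr}V_{jk}(I-\Lambda_j)\big\rangle\\
&\stackrel{(a)}\le2\big\langle\operatorname{Tr}V_{jk}(I-\Pi^{(1)}_{jk})\big\rangle+2e^{-nr}+4e^{nr}\Big\langle\sum_{j'\ne j}\sum_{k'}\operatorname{Tr}V_{jk}\Pi^{(1)}_{j'k'}\Big\rangle\\
&\stackrel{(b)}\le\mathrm{poly}(n)\Big(e^{-nc}+e^{-nr}+e^{nr}\mathsf M_A\mathsf M_Be^{-n(LR+2r)}\Big).
\end{aligned}
$$
Step $(a)$ follows from (10) and (11). In Step $(b)$, each trace is invariant under simultaneous permutations, so we apply (E3) and then Lemma 1. In the same way, after decreasing $c$ if necessary,
$$
\begin{aligned}
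\epsilon_B&:=\big\langle\operatorname{Tr}V_{jk}(I-\Lambda_{k|j})\big\rangle\\
&\le2\big\langle\operatorname{Tr}V_{jk}(I-\Pi^{(2)}_{jk})\big\rangle+4\Big\langle\sum_{k'\ne k}\operatorname{Tr}V_{jk}\Pi^{(2)}_{jk'}\Big\rangle\\
&\le\mathrm{poly}(n)\Big(e^{-nc}+\mathsf M_Be^{-n(R_B+r)}\Big).
\end{aligned}
$$
Both bounds are exponentially small. As in [4], we combine them by the gentle operator lemma,
$$\|\rho-\Lambda^{1/2}\rho\Lambda^{1/2}\|_1\le2\sqrt{\operatorname{Tr}\rho(I-\Lambda)},$$
which holds for a state $\rho$ and $0\le\Lambda\le I$. The total error probability is at most $\epsilon_B+2\sqrt{\epsilon_A}$. Hence the encoder is reliable on $V$.

### E. Failure on $W$

By (7) and (9), there is $\gamma$ with $I(B;Y|A)<\gamma<R_B$, where the information is computed for $W$. Put $\bar W_a:=(W_{a,0}+W_{a,1})/2$, and define
$$\rho:=\bigoplus_{a,b}\tfrac12P_A(a)W_{a,b},\qquad\sigma:=\bigoplus_{a,b}\tfrac12P_A(a)\bar W_a.$$
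Their relative entropy is $I(B;Y|A)$. For any decoder $\{\Gamma_{jk}\}$, the probability of correct decoding satisfies
$$
\begin{aligned}
\big\langle\operatorname{Tr}W_{jk}\Gamma_{jk}\big\rangle
&\le\Big\langle\operatorname{Tr}\big(W_{jk}-e^{n\gamma}\bar W^{(n)}_{\boldsymbol a_j}\big)_+\Big\rangle+e^{n\gamma}\big\langle\operatorname{Tr}\bar W^{(n)}_{\boldsymbol a_j}\Gamma_{jk}\big\rangle\\
&\stackrel{(a)}\le2J\operatorname{Tr}\big(\rho^{\otimes n}-e^{n\gamma}\sigma^{\otimes n}\big)_++\frac{e^{n\gamma}}{\mathsf M_B}.
\end{aligned}
$$
Step $(a)$ follows from (E3) and $\sum_k\Gamma_{jk}\le I$. By Ogawa and Nagaoka [23], the last trace goes to zero exponentially whenever $\gamma$ exceeds the relative entropy. The second term is exponentially small because $\gamma<R_B$. This proves Proposition 1. ∎

## VII. Proof of Theorem 1

We take $\pi=P\times P$ and write
$$Q(V):=Q_\pi(V)=\operatorname{Tr}\Big(\sum_xP(x)\sqrt{V_x}\Big)^2.$$
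The quantity $-\log Q(V)$ is the cutoff rate. We have $Q(V)\le1$, with equality only when all $V_x$ coincide. Define
$$\theta_d:=\sup\{Q(V):V\in\mathcal W_d,\ I(P,V)\ge R\}.$$
By Proposition 1 with $\theta=\theta_d$, it suffices to find a channel in $\mathcal W_{d+1}$ with $I>R$ and $Q>\theta_d$.

We will use *flagged mixtures* $x\mapsto(1-\lambda)V_x\oplus\lambda V'_x$. The class $\mathcal W_d$ is closed under them, and both $I$ and $Q$ are affine in $\lambda$.

**Lemma 2.** The supremum $\theta_d$ is attained. For any maximizer $W$, all states $W_x$ have the same support.

*Proof.* Let $\Omega$ be the compact set of tuples $\omega=(\omega_x)_x$ of positive semidefinite matrices on $\mathbb C^d$ with total trace one. Regard $\omega$ as a c-q state on $XY$, and define the continuous map
$$\Phi(\omega):=\Big((\operatorname{Tr}\omega_x)_x,\ H(X|Y)_\omega,\ \operatorname{Tr}\Big(\sum_x\sqrt{P(x)\omega_x}\Big)^2\Big).$$
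For $V\in\mathcal W_d$, pad the blocks to dimension $d$ and write $P(x)V_{x,y}=\lambda_y\omega^y_x$ with $\omega^y\in\Omega$. Then
$$\big(P,\ H(P)-I(P,V),\ Q(V)\big)=\sum_y\lambda_y\Phi(\omega^y).$$
Conversely, each convex combination with first component $P$ defines a channel in $\mathcal W_d$. The convex hull of $\Phi(\Omega)$ is compact, so the set of pairs $(I,Q)$ arising from $\mathcal W_d$ is compact. The noiseless channel satisfies $I\ge R$. Hence a maximizer $W$ exists.

Suppose that the support of $W_{x_1}$ is not contained in that of $W_{x_0}$. The projection $\Pi$ onto the kernel of $W_{x_0}$ is block diagonal, and $\operatorname{Tr}\Pi\sqrt{W_{x_1}}>0$. Replace $W_{x_0}$ by $(1-\varepsilon)W_{x_0}+\varepsilon\Pi/\operatorname{Tr}\Pi$. The square root of this state is
$$\sqrt{1-\varepsilon}\sqrt{W_{x_0}}+\sqrt{\varepsilon/\operatorname{Tr}\Pi}\;\Pi.$$
So $Q$ increases by at least $c\sqrt\varepsilon-O(\varepsilon)$ for some $c>0$. By Fannes' inequality, $I$ decreases by at most $O(\varepsilon\log\frac1\varepsilon)$.

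Since $H(P)>R$, a flagged mixture with the noiseless channel, of weight $O(\varepsilon\log\frac1\varepsilon)$, restores $I\ge R$. It reduces $Q$ by at most its weight. For small $\varepsilon$, the resulting channel lies in $\mathcal W_d$ and has $Q>\theta_d$, which is a contradiction. ∎

Let $W$ be a maximizer. Since $I(P,W)>0$, we have $\theta_d<1$. By Lemma 2, we may restrict the output to the common support $\mathcal H$ and assume that every $W_x$ is positive definite. This restriction preserves the block structure.

Choose a letter $x_0$ and a unit vector $v$ in one block. Enlarge this block by a unit vector $w$ orthogonal to $\mathcal H$. Let $U_\varphi$ be the rotation of the plane spanned by $v$ and $w$ with $U_\varphi v=\cos\varphi\,v+\sin\varphi\,w$. Define $W^\varphi\in\mathcal W_{d+1}$ by
$$W^\varphi_{x_0}:=U_\varphi W_{x_0}U_\varphi^\dagger,\qquad W^\varphi_x:=W_x\quad(x\ne x_0).$$

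**Lemma 3.** There is $\kappa>0$ such that, as $\varphi\to0$,
$$Q(W^\varphi)=\theta_d+O(\varphi^2),\qquad I(P,W^\varphi)=I(P,W)+(\kappa+o(1))\,\varphi^2\log\varphi^{-2}.$$

*Proof.* The reflection $w\mapsto-w$ conjugates $W^\varphi$ into $W^{-\varphi}$. Also, $\sqrt{W^\varphi_{x_0}}=U_\varphi\sqrt{W_{x_0}}U_\varphi^\dagger$. Hence $Q(W^\varphi)$ is even and analytic in $\varphi$, which gives the first relation.

The entropies $H(W^\varphi_x)$ do not depend on $\varphi$. It remains to evaluate the entropy of $\sigma_\varphi:=\sum_xP(x)W^\varphi_x$. Put $\sigma:=\sum_xP(x)W_x$ and $K:=P(x_0)W_{x_0}$, both on $\mathcal H$. With respect to $\mathcal H\oplus\mathbb Cw$,
$$\sigma_\varphi=\begin{pmatrix}\sigma+O(\varphi^2)&\varphi Kv+O(\varphi^3)\\ \varphi v^\dagger K+O(\varphi^3)&\varphi^2v^\dagger Kv+O(\varphi^4)\end{pmatrix}.$$
Taking the Schur complement gives
$$\det\sigma_\varphi=\big(\kappa\varphi^2+O(\varphi^4)\big)\det\sigma,\qquad\kappa:=v^\dagger K(K^{-1}-\sigma^{-1})Kv.$$
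Both $K$ and $\sigma-K$ are positive definite, so $\kappa>0$.

All eigenvalues of $\sigma_\varphi$ but one converge to those of $\sigma$. The remaining eigenvalue is therefore $(\kappa+o(1))\varphi^2$, and it contributes $(\kappa+o(1))\varphi^2\log\varphi^{-2}$ to the entropy. The contribution of the other eigenvalues is given by the Cauchy integral of $(-z\log z)\operatorname{Tr}(z-\sigma_\varphi)^{-1}$ along a fixed contour in the right half-plane around the spectrum of $\sigma$. It is even and analytic near $\varphi=0$, so it equals $H(\sigma)+O(\varphi^2)$. ∎

Finally, let $W'$ be the flagged mixture of $W^\varphi$ with a constant channel of weight $c\varphi^2$. The constant channel has $I=0$ and $Q=1$. We fix $c$ so large that $c(1-\theta_d)$ exceeds the constant in the term $O(\varphi^2)$ of Lemma 3. For small $\varphi\ne0$, we then have $Q(W')>\theta_d$ and
$$I(P,W')\ge R+(\kappa+o(1))\varphi^2\log\varphi^{-2}-c\varphi^2H(P)>R.$$
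Proposition 1, applied to $W'\in\mathcal W_{d+1}$, proves Theorem 1. When $P$ is uniform on $\mathbb F_2^m$, the distribution $P\times P$ satisfies the condition for an affine encoder. ∎

## VIII. Proofs of the upper bounds

### A. Proof of Proposition 2

Let $\pi$ be the distribution of $(x,x+e_i)$, where $x$ and $i$ are independent and uniform. Then $Q_\pi(V)=1-\mathcal E(V)/m$ for every channel $V$. We use Gross's logarithmic Sobolev inequality [24]: every real function $g$ on $\mathbb F_2^m$ satisfies
$$\mathbb E\Big[g^2\log\frac{g^2}{\mathbb Eg^2}\Big]\le\frac12\sum_{i=1}^m\mathbb E\big(g(x)-g(x+e_i)\big)^2.\tag{12}$$
For $V\in\mathcal W_d$, let $V^{\rm cl}(y|x):=\operatorname{Tr}V_{x,y}$ be the channel to the block label. Then
$$
\begin{aligned}
I(P,V)-\log d&\stackrel{(a)}\le I(P,V^{\rm cl})\\
&\stackrel{(b)}\le\sum_{i=1}^m\mathbb E\Big(1-\sum_y\sqrt{V^{\rm cl}(y|x)V^{\rm cl}(y|x+e_i)}\Big)\stackrel{(c)}\le\mathcal E(V).
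\end{aligned}
$$
Step $(a)$ holds because, given the label, the remaining system has dimension at most $d$. Step $(b)$ is the sum over $y$ of (12) with $g=\sqrt{V^{\rm cl}(y|\cdot)}$. Step $(c)$ is the Cauchy–Schwarz inequality in each block.

Put $\theta:=1-(R-\log d)/m$. Every $V\in\mathcal W_d$ with $I(P,V)>R$ now satisfies $Q_\pi(V)<\theta$. The assumption on $R$ gives $0<\theta<Q_\pi(W)$. Proposition 1 supplies the required affine encoder. The bound on $C_d$ follows, and it is trivial when $\mathcal E(W)+\log d\ge m\log2$. ∎

### B. Proof of (4)

The outputs are pure and their average is completely mixed, so $I(P,W)=\log D$. The vectors for $x$ and $x+e_i$ have inner product $1-2/D$. Hence
$$\mathcal E(W)=D\big(1-(1-2/D)^2\big)=4-4/D.$$
Proposition 2 gives (4). It also gives a failing $d$-universal encoder at every rate $R$ with $\log d+4\le R<\log D$. This completes the proof of Theorem 2. ∎

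### C. Proof of the upper bound in Theorem 3

Put $Q_i:=\operatorname{Tr}\sqrt{W^i_0}\sqrt{W^i_1}$, and let $I_i$ be the accessible information of $W^i$ with uniform input. Then $\mathcal E(W)=\sum_i(1-Q_i)$, and a product measurement shows $I_{\rm acc}(P,W)\ge\sum_iI_i$. By Proposition 2, it suffices to bound $1-Q_i$ in terms of $I_i$.

If the two states are pure, the Helstrom measurement produces a BSC with crossover probability $(1-\sqrt{1-Q_i})/2$. Pinsker's inequality gives $1-Q_i\le2I_i$.

In general, put $F_i:=\big\|\sqrt{W^i_0}\sqrt{W^i_1}\big\|_1$. Some measurement has output distributions with Bhattacharyya coefficient $F_i$ [25]. Applying $h(q)\le2\sqrt{q(1-q)}\log2$ to its posterior probabilities gives $I_i\ge(1-F_i)\log2$. Hölder's inequality gives
$$F_i\le\big\|(W_0^i)^{1/4}\big\|_4\,\big\|(W_0^i)^{1/4}(W_1^i)^{1/4}\big\|_2\,\big\|(W_1^i)^{1/4}\big\|_4=\sqrt{Q_i}.$$
Therefore $1-Q_i\le2(1-F_i)\le(2/\log2)I_i\le3I_i$. ∎

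## IX. Conclusions

The encoders of [3], [4] work in all output dimensions because the packing lemma gives more than classical universality. Universality in any fixed dimension does not imply universality in the next one. A point-to-point channel is a special case of both the broadcast model and the MAC model of [4], so the same obstruction appears in those models. For a given family of codes, a proof of quantum universality must use more than its reliability on classical channels.

We determined the worst-case loss only up to an additive constant, and we have no formula for $C_d(P,W)$ for a general channel. Even for weak binary coherent states, our bounds on $C_1$ leave a gap between 2 and 4 nats per photon. Also, the channel in (4) has $2^D$ input letters, so its loss is of order $\log\log|\mathcal X|$. We do not know whether a larger order is possible when the rate of the encoder is bounded.
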